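\documentclass[preprint,amsmath,amssymb]{revtex4-1}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Res}{\operatorname*{Res}}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}
\begin{document}

\title{Crossover spectral statistics of chiral Gaussian ensembles determine a generic symmetrized variance profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Between the Poisson and Wigner-Dyson limits, the level statistics of a Gaussian ensemble has been proposed to depend on its many variances through one complexity parameter. We prove an opposite statement for centred real or complex chiral ensembles whose $N\times N$ block has unit variances on the diagonal and variances $O(N^{-2})$ elsewhere. At a fixed nonzero energy, the limiting correlation functions depend only on the symmetry class and on the unfolded, symmetrized variance profile. If this profile is smooth, in any dimension, and its row sums have nonzero gradient almost everywhere, the correlations determine it among all smooth profiles, up to relabelling of the basis. For a dense $G_\delta$ set of bounded measurable profiles, which includes the constants, convergence of the correlations is equivalent to $L^2$ convergence of the relabelled, symmetrized variances. In this regime, therefore, Brownian ensemble statistics occurs only for a constant profile, and no finite set of continuous parameters governs the crossover.
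\end{abstract}

\maketitle

\section{Introduction}

A random matrix model of a complex system carries two kinds of information. Its symmetries fix the structure of the matrix, while the geometry and the range of the couplings enter through the variances of its elements. For strong mean-field coupling, the local statistics in the bulk forgets the variances \cite{aek}. For vanishing coupling it forgets them too, since the levels are then independent. The present work asks how much of this information survives in between.

The complexity parameter formulation of Shukla \cite{ps} answers that one number survives. It maps a multi-parametric Gaussian ensemble to a Brownian, or Rosenzweig-Porter, ensemble \cite{rp} with a suitable coupling $\Lambda_e$. Mondal and Shukla \cite{ms} extended the formulation to chiral matrices, supported it by numerical spacing ratio distributions, and left the exact definition of the scale entering $\Lambda_e$ as their main open question. More recently Craps {\it et al.} \cite{craps} argued numerically that the spacing distribution is controlled by the distribution of the off-diagonal elements, regardless of their positions.

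Analytical knowledge of the crossover mostly concerns a constant variance. The two-level function is known in the unitary class \cite{exact}, and the role of the Breit-Wigner width is understood \cite{ajs}. Rigorous results on Wigner-Dyson statistics and on eigenvectors of Rosenzweig-Porter models can be found in \cite{rig}. Closest to our setting is the virial expansion of Yevtushenko and Kravtsov \cite{yk}, which expresses the first corrections to the Poisson form factor through sums over a general variance profile. These works pass from the ensemble to its statistics.

We solve the inverse problem for generic profiles. The regime is that of the critical chiral Rosenzweig-Porter ensemble of \cite{ms}: zero means, identically distributed diagonal elements, and off-diagonal variances of order $N^{-2}$, now arbitrary. For the correlations at one nonzero energy we show that (i) their limit depends only on the symmetry class and on the unfolded, symmetrized profile, (ii) a smooth profile whose row sums have nonzero gradient almost everywhere is determined by them among smooth profiles, up to relabelling, and (iii) a Baire-generic measurable profile is determined by them among all ensembles in this regime. For such profiles, the local statistics is a complete invariant. Result (ii), our main theorem, covers the power-law and exponential shapes of \cite{ms} when their range is proportional to $N$.

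The difficulty is one of dimension. A cluster of $v$ sites has $v(v-1)/2$ variances, which here range over a continuum, but only $v-1$ level differences. We therefore combine infinitely many cluster sizes. First we show that the correlations determine a larger generating function, in which the density of states seen by each resolvent is a free complex number. After a partial summation, each resolvent becomes a line in $\mathbb C^2$, and singularities can occur only where two lines cross at a real height. Complex lines can be arranged so that their real crossings form a subdivision of any prescribed graph, with some pendant edges added. This singles out one graph at a time, and the uniqueness theorem for graph limits \cite{bcl} completes the proof.

Section II defines the ensembles and states the results. Section III develops the expansion of the correlations and its continuation. Section IV reconstructs the profile and draws the consequences for the single parametric formulation. Section V lists open questions. Two analytic steps are given in the appendices.

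\section{Multi-parametric chiral ensembles in the crossover regime}

\subsection{Matrix representation}

Let
\begin{equation}
H=\begin{pmatrix}0&C\\ C^\dagger&0\end{pmatrix},\qquad
\langle|C_{kk}|^2\rangle=1,\qquad \langle|C_{kl}|^2\rangle=\frac{h_{kl}}{N^2}\quad(k\ne l).
\label{H}
\end{equation}
The $N\times N$ block $C$ has independent centred Gaussian entries, real for $\beta=1$ and circularly symmetric complex for $\beta=2$. By an {\it ensemble} we mean a sequence of such laws with $h_{kl}$ bounded uniformly in $k,l,N$. Constant $h_{kl}$ gives the chiral Brownian ensemble of \cite{ms}.

Let $p$ be the density of $|C_{kk}|$. Fix an energy $E>0$ and put $\rho=p(E)$. The unfolded matrix and the unfolded, symmetrized variances are
\begin{equation}
\mathcal H=N\rho\,(H-E),\qquad w_{kl}=\frac{\rho^2}{4}(h_{kl}+h_{lk}),\qquad w_{kk}=0.
\end{equation}
The $n$-level correlation $\mathcal R_n^N$ is the expected counting measure of the $n$-tuples of eigenvalues of $\mathcal H$ with distinct indices. Convergence of correlations always means vague convergence. The value of $\beta$ is fixed throughout.

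\subsection{Variance profile and level widths}

Let $\Omega$ be a cube $[0,1]^d$, $d\geq1$, with Lebesgue measure. A {\it profile} is a bounded, symmetric, measurable function $w\ge0$ on $\Omega\times\Omega$. It is {\it smooth} if it is $C^\infty$ up to the boundary. Its {\it width function} is the row sum
\begin{equation}
\Gamma(y)=\int w(y,y')\,dy'.
\end{equation}
In units of the mean spacing, $2\pi\Gamma(y)$ is the golden rule width of a level located at $y$.

A partition of $\Omega$ into measurable cells $\Omega_1,\dots,\Omega_N$ of equal measure turns $(w_{kl})$ into a step profile $w_N$. An ensemble {\it has profile $w$} if $w_N\to w$ in $L^2$ for some choice of partitions. This notion ignores the order of the basis. Taking cell averages shows that every profile belongs to some ensemble.

For a multigraph $F$ without self-loops, put
\begin{equation}
t(F,w)=\int\prod_{ij\in F}w(y_i,y_j)\prod_i dy_i .
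\end{equation}
An ensemble is {\it convergent} if $t(F)=\lim_N t(F,w_N)$ exists for all $F$. Every ensemble has a convergent subsequence, and an ensemble with profile $w$ is convergent with $t(F)=t(F,w)$.

\begin{theorem}\label{T1}
For a convergent ensemble, every $\mathcal R_n^N$ converges. The limit depends only on $\beta$ and on the numbers $t(F)$.
\end{theorem}

We write $\mathcal R_n[w]$ for the limit when the ensemble has profile $w$. Two profiles $w,\tilde w$, possibly on cubes of different dimensions, are {\it equivalent} if there are measure preserving maps $\phi,\tilde\phi$ from $[0,1]$ to their cubes such that
\[
w(\phi(s),\phi(s'))=\tilde w(\tilde\phi(s),\tilde\phi(s'))\quad\text{almost everywhere}.
\]
This is the continuum form of relabelling the basis. Equivalent profiles clearly have the same $t(F,\cdot)$. Conversely, by the theorem of Borgs, Chayes and Lov\'asz \cite{bcl}, two profiles are equivalent if $t(K,w)=t(K,\tilde w)$ for every connected simple graph $K$.

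\begin{theorem}\label{T2}
Let $w$ and $\tilde w$ be smooth profiles, and suppose that the width function of $w$ satisfies $\nabla\Gamma\neq0$ almost everywhere. Then $\mathcal R_n[w]=\mathcal R_n[\tilde w]$ for all $n$ if and only if $w$ and $\tilde w$ are equivalent.
\end{theorem}

For a real-analytic profile, the hypothesis says only that $\Gamma$ is not constant. No injectivity of $\Gamma$ is required, and the profile may have symmetries. When the widths carry enough information, all regularity assumptions can be dropped.

\begin{theorem}\label{T3}
Suppose that $w(y,y')=k(\Gamma(y),\Gamma(y'))$ almost everywhere, for some measurable $k$. Then an arbitrary ensemble satisfies $\mathcal R_n^N\to\mathcal R_n[w]$ for all $n$ if and only if it has profile $w$. Such profiles include the constants and form a dense $G_\delta$ subset of the profiles $0\le w\le M$ in the $L^2$ metric, for every $M>0$.
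\end{theorem}

The three theorems also hold without chirality, for $H=D+V/N$ with $D$ diagonal and standard Gaussian, and $V$ a real symmetric or complex Hermitian Gaussian matrix with zero diagonal and independent entries of bounded variance. Then $E$ is any real number, $\rho$ is the Gaussian density at $E$, and $w_{kl}=\rho^2\langle|V_{kl}|^2\rangle$. The only change is to omit the states $\sigma=-$ in appendix A.

\section{Spectral statistics}

\subsection{Diagrams for the correlations}

We use a locator expansion ordered by the number of sites, as in \cite{ajs,yk}. A {\it diagram} consists of $m$ closed walks on a finite set of sites, together with a pairing of all their steps. The walks are labelled by {\it colours} $a=1,\dots,m$. Each has a starting site, called its root, and a length $\ell_a\ge0$. Every step changes the site, and every site is visited. Paired steps join the same two sites, in opposite directions if $\beta=2$. Diagrams are counted up to renaming of the sites.

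The pairs are the edges of a multigraph $F$ with $v$ sites and $e$ edges. The diagram is {\it connected} if $F$ is, and then $g=e-v+1$ is its number of independent cycles. Walk $a$ makes $\ell_a+1$ {\it visits}: if $\ell_a>0$, the root is counted at both ends. Let $n_{ai}$ be the number of its visits to site $i$, so that $\sum_{a,i}n_{ai}=2e+m$.

For distinct $z_1,\dots,z_m\in\mathbb C$ and arbitrary weights $u_1,\dots,u_m\in\mathbb C$, define
\begin{equation}
S_i(z,u)=\sum_a u_a\Res_{x=z_a}\prod_b(x-z_b)^{-n_{bi}},\qquad
\Psi_{v,e}(z,u)=\sum t(F)\prod_iS_i(z,u).
\label{Psi}
\end{equation}
The last sum is over the connected diagrams with $m$ colours, $v$ sites and $e$ edges. Thus $\Psi_{v,e}$ is a homogeneous polynomial of degree $v$ in $u$, and a homogeneous rational function of degree $v-2e-m$ in $z$.

For $f(x)=\int\hat f(t)e^{itx}dt$, put $\|f\|=\sup_t e^{|t|}|\hat f(t)|$. Let $\mathcal B$ be the closed span of the functions $(x-z)^{-1}$ with $|{\rm Im}\,z|>1$. By the Stone-Weierstrass theorem on each half-line, $\mathcal B$ contains every $f$ with $\hat f\in C_c^\infty$. The following is proved in appendix A.

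\begin{lemma}\label{L1}
For a convergent ensemble, all $\mathcal R_n^N$ converge. There are a real number $\theta$ and bounded $m$-linear forms $\mathcal V_{v,e}$ on $\mathcal B$ with
\[
\mathcal V_{v,e}\Big(\frac1{x-z_1},\dots,\frac1{x-z_m}\Big)=\Psi_{v,e}(z,u),\qquad u_a=\theta+i\pi\,{\rm sgn}\,{\rm Im}\,z_a .
\]
If $\hat f_a\in C_c^\infty$, the joint cumulant of $\Tr f_1(\mathcal H),\dots,\Tr f_m(\mathcal H)$ tends to the absolutely convergent sum $\kappa(f)=\sum_{v,e}\mathcal V_{v,e}(f)$. The forms $\kappa$ for all $m$ and the limiting correlations determine each other.
\end{lemma}

For $m=1$, only the walk of length zero contributes. It gives $\kappa(f)=2\pi\hat f(0)=\int f$, so the unfolded density is one.

\subsection{Summation of leaves and ladders}

Let $m\ge2$ and $t(F)=t(F,w)$, where $w\le M$. If a site is visited by only one colour $a$, then $S_i=0$ unless there is exactly one visit, in which case $S_i=u_a$. We call such a site a {\it leaf}. The walk enters it and returns along the same edge.

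A connected diagram is {\it reduced} if every site is visited by at least two colours. Every contributing diagram arises uniquely from a reduced one by inserting leaves into its visits, and this does not change $g$. Inserting $k$ leaves into a visit of colour $a$ at position $y$ replaces $(x-z_a)^{-1}$ by $(u_a\Gamma(y))^k(x-z_a)^{-k-1}$. Summing over $k$ shifts $z_a$ to
\begin{equation}
\zeta_a(y)=z_a+u_a\Gamma(y).
\end{equation}
Hence, as power series in $u$,
\begin{equation}
\Psi^{(g)}:=\sum_{e-v+1=g}\Psi_{v,e}
=\sum_{\text{reduced, $g$ cycles}}\int\prod_{ij\in F}w(y_i,y_j)\prod_iS_i(\zeta(y_i),u)\,dy_i .
\label{red}
\end{equation}

\noindent{\it Proof of Theorem \ref{T1}.} Adding a constant to all the $u_a$ translates all the $\zeta_a(y)$ by the same amount. At a site with at least two visits, the residues in eq.~(\ref{Psi}) sum to zero. So eq.~(\ref{red}) is unchanged, and $\Psi_{v,e}$ depends only on the differences of the $u_a$. This identity is linear in finitely many $t(F)$, so it passes from the step profiles $w_N$ to any convergent ensemble. We may therefore set $\theta=0$ in Lemma \ref{L1} for $m\geq2$, and the theorem follows. \epf

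We now picture colour $a$ as the line $x=z_a+u_a\gamma$ in the $(x,\gamma)$ plane $\mathbb C^2$, and call $\gamma$ the {\it height}. Two lines cross at the height
\begin{equation}
\gamma_{ab}=-\frac{z_a-z_b}{u_a-u_b},\qquad\text{and}\qquad \zeta_a-\zeta_b=(u_a-u_b)(\Gamma-\gamma_{ab}).
\label{height}
\end{equation}

An edge is {\it mixed} if its two steps have different colours. A {\it link} is a site with exactly two visits which lies on two mixed edges. A {\it skeleton} is a reduced diagram in which no two links are adjacent. At each site of a skeleton, choose one of the visiting colours as its {\it host}. The {\it star} of the site joins the host to each other colour that visits it. The union of these stars, a simple graph on the colours, is the {\it pole graph}.

\begin{lemma}\label{L2}
The series $\Psi^{(g)}$ converges for small $u$ and continues analytically to the set $\mathcal U$ where the $u_a$ are distinct and no $\gamma_{ab}$ lies in $I=[0,2M]$. There it is a finite sum of terms $r(u)A(\gamma)$, each belonging to a skeleton with chosen hosts. The factor $r$ is rational, with poles only at $u_a=u_b$. The factor $A$ depends only on the heights $\gamma_{ab}$ with $ab$ in the pole graph. It is holomorphic off $I$ in each of them, and grows at most like a power of the inverse distance to $I$.
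\end{lemma}

\pf We first show that there are finitely many skeletons. Let $r_i\geq2$ be the number of visits to site $i$. Since $\sum_i(r_i-2)=2g-2+m$, the sites with $r_i\ge3$ have a bounded total number of visits. Suppose $r_i=2$ and $i$ is neither isolated nor a link. Then some colour makes an excursion $j\to i\to j$. It visits $j$ twice, so $r_j\ge3$. Hence these sites are also bounded in number. The links of a skeleton are adjacent to sites already counted, which proves the claim.

Roots are not links, so no cycle consists of links alone. Every reduced diagram therefore comes from a unique skeleton by replacing each link by a chain of $k\ge1$ links with the same colours $a,b$. The factor of one link is $\tau=(\Gamma-\gamma_{ab})^{-1}$. Treating $w$ as an integral operator, we sum the ladder:
\[
\sum_{k\ge1}\tau(w\tau)^{k-1}=(\mathcal L-\gamma_{ab})^{-1},\qquad \mathcal L=\Gamma-w .
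\]
This is the analogue of the diffusion propagator of \cite{as}. The quadratic form of $\mathcal L$ is $\frac12\iint w(y,y')|f(y)-f(y')|^2$, so its spectrum lies in $I$. The kernel of $w(\mathcal L-\gamma)^{-1}w$ is thus bounded pointwise by $M^2/{\rm dist}(\gamma,I)$.

At any other site, the residue at the host $a$ is a linear combination of products $\prod_{b}(\zeta_a-\zeta_b)^{-k_b}$ over the other visiting colours. Equation (\ref{height}) now gives the stated form. Finally, $\mathcal U$ is stable under $u\mapsto su$ for $0<s\le1$. The values on $\mathcal U$ are therefore determined by those at small $u$. \epf

\subsection{From the physical weights to arbitrary weights}

The correlations involve only the weights $u_a=\pm i\pi$, and they mix all orders $(v,e)$. Neither restriction loses information.

\begin{lemma}\label{L3}
Two convergent ensembles with the same limiting correlations have the same $\Psi_{v,e}(z,u)$ for all $m\geq2$, all $v,e,z$ and all $u\in\mathbb C^m$. They also have the same moments $\lim_N\iint w_N(y,y')^e\,dy\,dy'$.
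\end{lemma}

\pf {\it Step 1: scaling.} Replace each $f_a(x)$ by $f_a(x/s)$, $s\ge1$. By homogeneity, $\mathcal V_{v,e}$ is multiplied by $s^{v-2e}$. For each value of $D=2e-v$ there are finitely many pairs $(v,e)$, since connectedness gives $v\le D+2$. The coefficients of the resulting convergent series in $1/s$ show that $\kappa$ determines $\sum_{2e-v=D}\mathcal V_{v,e}(f)$.

The functions $(x-z)^{-2}$ are limits in $\mathcal B$ of functions with $\hat f\in C_c^\infty$. So we know $\partial_{z_1}\cdots\partial_{z_m}$ of
\begin{equation}
\sum_{2e-v=D}\Psi_{v,e}(z,u),\qquad u\in\{i\pi,-i\pi\}^m,
\label{known}
\end{equation}
in the corresponding product of half-planes. Every colour shares a site with another, so (\ref{known}) tends to zero as any one $z_a\to\infty$. Hence (\ref{known}) itself is known, as a rational function of $z$.

{\it Step 2: one function for each order.} Let $X={\rm diag}(x_1,\dots,x_v)$ have distinct entries, and let $V$ be a small $v\times v$ matrix with zero diagonal. The eigenvalues $\lambda_i$ of $X+V$ define a holomorphic change of variables close to the identity. Put $\mathcal J(\lambda;V)=\det(\partial x/\partial\lambda)$. Its Taylor coefficients in $V$ are rational in $\lambda$, with poles only at $\lambda_i=\lambda_j$.

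Given a map $c$ from sites to colours, let $\mathbb T_c$ be a product of small circles about the points $z_{c(i)}$, with pairwise different radii. For sufficiently small $V$, we change variables and deform the image torus back to get
\begin{equation}
\oint_{\mathbb T_c}\prod_i\frac{dx_i}{2\pi i}\prod_a\Tr\frac1{X+V-z_a}
=\oint_{\mathbb T_c}\prod_i\frac{d\lambda_i}{2\pi i}\;\mathcal J(\lambda;V)\prod_a\sum_i\frac1{\lambda_i-z_a}.
\label{cv}
\end{equation}

Define a linear map $\mathbb E_{v,e}$ on power series in the entries of $V$ as follows. A monomial of degree $2e$ whose index pairs connect all $v$ sites is sent to the sum of $t(F)$ over its allowed pairings. Other monomials are sent to zero. Put $\Phi_{v,e}=\mathbb E_{v,e}\mathcal J$, a symmetric function of $\lambda$.

Apply $\mathbb E_{v,e}$ to eq.~(\ref{cv}), multiply by $\prod_iu_{c(i)}/v!$ and sum over $c$. Expanding the resolvents shows that the left side becomes $\Psi_{v,e}(z,u)$. We obtain two facts:

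(a) $\Phi_{v,e}$ determines $\Psi_{v,e}(z,u)$ for every $m$ and every $u$.

(b) For $m=v$, the coefficient of $u_1\cdots u_m$ in $\Psi_{m,e}$ is $\Phi_{m,e}(z)$. Indeed, when $c$ is a bijection, only one term on the right of eq.~(\ref{cv}) has a pole inside every circle.

{\it Step 3: downward induction.} Fix $D$ and $m\ge2$ with $D+m$ even. Suppose that $\Phi_{v,e}$ is known for $2e-v=D$ and $v>m$, which is vacuous for $m\ge D+2$. By (a), we can subtract these terms from (\ref{known}). Multiply the remainder by $u_1\cdots u_m$ and sum over the $2^m$ choices of signs. Only monomials odd in every $u_a$ survive. This removes all terms with $v<m$, and by (b) it leaves a nonzero multiple of $\Phi_{m,(D+m)/2}$. Since $\Phi_{1,0}=1$, all $\Phi_{v,e}$ are determined, and (a) gives the first assertion.

For $v=2$, we have $\mathcal J=[1-4V_{12}V_{21}/(\lambda_1-\lambda_2)^2]^{-1/2}$. So $\Phi_{2,e}$ determines $t(F)$ for two sites joined by $e$ edges, which is the second assertion. \epf

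\section{Reconstruction of the variance profile}

\subsection{Profiles that are functions of the widths}

For $g=0$ there are no mixed edges, and the incidence graph of colours and sites is a tree. With two colours, the only reduced diagram is a single site. With three, it is either a single site, or two sites joined by the walk of one colour. Equation (\ref{red}) gives
\begin{align}
\Psi^{(0)}&=\int\frac{dy}{\Gamma(y)-\gamma_{12}} &&(m=2),\label{two}\\
\Psi^{(0)}&=\int\frac{u_1\,dy}{(\zeta_1-z_2)(\zeta_1-z_3)}
+\frac{\partial}{\partial z_1}\iint\frac{w(y,y')\,dy\,dy'}{(\Gamma(y)-\gamma_{12})(\Gamma(y')-\gamma_{13})} &&(m=3),\label{three}
\end{align}
where $u_2=u_3=0$ in the second line. By eq.~(\ref{two}) and Lemma \ref{L3}, the correlations determine the distribution of $\Gamma$, and so the first term of eq.~(\ref{three}). The double integral vanishes as $z_1\to\infty$, so it is determined too. Its Taylor coefficients are the numbers $\iint w(y,y')\Gamma(y)^j\Gamma(y')^k$.

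\medskip\noindent{\it Proof of Theorem \ref{T3}.} One implication is Theorem \ref{T1}. Suppose $\mathcal R_n^N\to\mathcal R_n[w]$ for all $n$, and let $\Gamma_N$ be the width function of $w_N$. Order by order, eqs.~(\ref{two}) and (\ref{three}) are linear in finitely many $t(F)$. Applying Lemma \ref{L3} along each convergent subsequence, we find that the distribution of $\Gamma_N$ tends to that of $\Gamma$, and that
\[
\iint w_N^2\to\iint w^2,\qquad \iint w_N\,P(\Gamma_N,\Gamma_N)\to\iint w\,P(\Gamma,\Gamma)
\]
for every polynomial $P$ in two variables.

Order the indices by increasing row sum, and choose the cells in increasing order of $\Gamma$. Then $\Gamma_N\to\Gamma$ in $L^2$, by convergence of quantile functions. By hypothesis, $w$ is an $L^2$ limit of functions $P(\Gamma,\Gamma)$. Hence $\iint w_Nw\to\iint w^2$, and so $\|w_N-w\|_2\to0$.

The hypothesis on $w$ reads $\inf_P\|w-P(\Gamma,\Gamma)\|_2=0$. Each of these norms is continuous in $w$, so the set is a $G_\delta$. It contains the step profiles whose steps have distinct widths, and these are dense. \epf

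\subsection{Details of the line configurations}

In subsections B to D, the profiles $w,\tilde w\le M$ are as in Theorem \ref{T2} and have the same correlations. By Lemmas \ref{L2} and \ref{L3}, their functions $\Psi^{(g)}$ agree on $\mathcal U$. Fix a connected simple graph $K$ with at least one edge and with $g$ independent cycles. We must show that $t(K,w)=t(K,\tilde w)$.

Orient each edge $\alpha$ of $K$ and replace it by a path with $k_\alpha\ge k_0:=4g+5$ inner vertices. Call the result $G$. On each path, call the first inner vertex {\it bare} and the second edge {\it marked}. Attach a new vertex $a^*$ by a {\it pendant} edge to every vertex $a$ of $G$ that is not bare. The resulting graph $L$ has $g$ independent cycles, and all its cycles are longer than $4g$. The vertices of $L$ will be our colours.

For an edge $j=ab$ of $L$, with a fixed orientation, write $\gamma_j=\gamma_{ab}$ and $\epsilon_j=u_a-u_b$. Call $j$ {\it free} if it is pendant or contains a bare vertex. Let $\mathcal O$ be the open set of real vectors $(\gamma_j)$ that take different values on any two edges with a common vertex.

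\begin{lemma}\label{L4}
Let $\gamma^0\in\mathcal O$. There is a holomorphic family of lines, with distinct $u_a$, which realizes any heights $(\gamma_j)_{j\in L}$ in a polydisc about $\gamma^0$ and any $(\epsilon_j)_{j\ {\rm free}}$ in some nonempty open set. Throughout the family, $\gamma_{ab}$ is non-real whenever $ab$ is not an edge of $L$. The lines of $G$ do not depend on the pendant $\epsilon_j$.
\end{lemma}

\pf Consider the linear space of solutions of
\[
z_a-z_b+\gamma^0_{ab}(u_a-u_b)=0,\qquad ab\in G .
\]
There is always exactly one line through two points with distinct heights. Given two vertices $a,b$ of $G$, choose their lines arbitrarily, subject only to the equation for $ab$ if this is an edge. Next choose the lines of the remaining vertices of $K$, which are pairwise non-adjacent in $G$. Then choose those of the remaining inner vertices, which have degree two. At every stage at most two neighbours have been chosen, so the choice can be made.

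Thus $u_a-u_b$ is not identically zero on the solution space, and $\gamma_{ab}$ is a non-constant rational function there if $a,b$ are non-adjacent. Such a function is real only on a nowhere dense set. Fix a solution with distinct $u_a$ for which all these heights are non-real.

The line $a^*$ must pass through the point $P_a$ of line $a$ at height $\gamma^0_{aa^*}$. No other line of $G$ contains $P_a$, because it meets line $a$ either at a non-real height or at a different real one. In particular the points $P_a$ are distinct. Hence $\gamma_{a^*b}$ and $\gamma_{a^*b^*}$, for $b\ne a$, are non-constant functions of the pendant slopes. A generic choice of these slopes makes them all non-real.

To obtain the family, keep the lines of the vertices of $K$ fixed. Along each path, construct each line from its predecessor using $\gamma_j$ and $\epsilon_j$, with $\epsilon_j$ frozen unless $j$ is free. The last inner line is instead determined by its two heights. Construct the pendant lines from their $\gamma_j$ and $\epsilon_j$. The required conditions are open, so they persist near the base point. \epf

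\subsection{Selection of a single graph}

\begin{lemma}\label{L5}
Suppose that a skeleton with $g$ independent cycles has a pole graph containing $L$. Then it has no mixed edges, every colour runs twice over each edge of a tree, and $L$ is the edge-disjoint union of the stars of the sites.
\end{lemma}

\pf All cycle spaces are taken over $\mathbb F_2$. Call a colour {\it special} if it uses a mixed edge. The mixed edges used by colour $a$ form an element $\chi_a$ of the cycle space of $F$, since the walk is closed and uses its other edges twice. The nonzero $\chi_a$ are the rows of the incidence matrix of a loopless multigraph on the special colours, with no isolated vertices. Their rank is at least half their number. So there are at most $2g$ special colours.

Divide $F$ into {\it pieces}: the subgraph traversed by each non-special colour, and the components of the subgraph traversed by all special colours. The pieces are connected and partition the edges. Let $\mathcal I$ be the bipartite incidence graph of pieces and sites. Counting vertices and edges gives
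\begin{equation}
g=g(\mathcal I)+\sum_{\rm pieces}g({\rm piece}).
\label{euler}
\end{equation}

For each edge $ab$ of $L$, choose a site $i$ whose star contains it. Send $ab$ to the path in $\mathcal I$ from the piece of $a$ through $i$ to the piece of $b$. This induces a linear map of cycle spaces, and we claim that it is injective.

A nonzero element of the cycle space of $L$ contains a cycle longer than $4g$, and hence an edge $ab$ with both ends non-special. Say $a$ is the host of the chosen site $i$. Every edge of $L$ assigned to $i$ contains $a$. So the edge of $\mathcal I$ between $i$ and the piece of $b$ occurs in the image of $ab$ only, and it cannot cancel.

Therefore $g(\mathcal I)\ge g$. By eq.~(\ref{euler}), equality holds and all pieces are trees. Each $\chi_a$ lies within one piece, so there are no special colours. If $m_i$ is the number of colours at site $i$, the equality $g(\mathcal I)=g$ now reads
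\[
\sum_i(m_i-1)=m-1+g .
\]
The left side is the total number of edges in the stars, and the right side is the number of edges of $L$. Since the stars cover $L$, they partition it. \epf

Take the family of Lemma \ref{L4}, and shrink the polydisc so that the discs of adjacent edges of $L$ are disjoint. Let $\varphi_j$ be a smooth function with compact support in the real diameter of disc $j$. Choose a smooth extension $\varphi_j^{\mathbb C}$, compactly supported in the disc, for which $\bar\partial\varphi_j^{\mathbb C}$ vanishes to high order on the real axis. For real $x$, the Helffer-Sj\"ostrand formula \cite{dav} gives
\begin{equation}
\frac1\pi\int\frac{\bar\partial\varphi_j^{\mathbb C}(\gamma)}{(x-\gamma)^{q+1}}\,d^2\gamma=\frac{(-1)^q}{q!}\varphi_j^{(q)}(x).
\label{hs}
\end{equation}

Integrate $\Psi^{(g)}$ against $\prod_j\pi^{-1}\bar\partial\varphi_j^{\mathbb C}\,d^2\gamma_j$, at fixed free $\epsilon_j$. By Lemma \ref{L2}, the integral converges absolutely, term by term. It annihilates any function that is holomorphic in one $\gamma_j$ throughout its disc. This removes two kinds of terms.

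First, it removes every term whose pole graph misses an edge of $L$, because all heights outside $L$ stay non-real. Lemma \ref{L5} applies to the other terms. Second, it removes every term in which one star contains two edges $j,j'$. For fixed positions $y$, the only pole in $\gamma_j$, and the only pole in $\gamma_{j'}$, is then at the same point $\Gamma(y_i)$. This point lies outside one of the two discs.

In the remaining diagrams, the sites are exactly the edges $j=ab$ of $L$. Each colour $a$ walks around a tree on the edges of $L$ that contain $a$. Summing over the two hosts gives
\begin{equation}
S_j=\pm\binom{q_j}{n_{aj}-1}\,\epsilon_j^{-q_j}\,(\Gamma(y_j)-\gamma_j)^{-q_j-1},\qquad q_j=n_{aj}+n_{bj}-2,
\end{equation}
where the sign depends only on $n_{aj},n_{bj}$. Counting the visits of a walk around a tree gives
\[
\sum_{j\ni a}(n_{aj}-1)=\deg_La-1 .
\]

The integral is a polynomial in the variables $1/\epsilon_{aa^*}$, of degree at most $\deg_Ga$ in each. Take the coefficient of $\prod_a\epsilon_{aa^*}^{-\deg_Ga}$. This forces each non-bare colour $a$ of $G$ to walk around a star centred and rooted at the site $aa^*$. All such walks have the same value.

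The only $\epsilon_j$ still present are those at the bare vertices, and they are free. A bare colour walks along one edge, and is rooted at one of its two sites. Take the coefficient of the product of $1/\epsilon_j$ over the marked edges. This places each such root at the marked site.

One graph $F$ remains. It joins each pendant site $aa^*$ to all edges of $G$ at $a$, and it joins the two edges at each bare vertex. Thus $F$ is the graph $K$ with each edge $\alpha$ replaced by a path of length $2k_\alpha+1$. The orders are $q_{aa^*}=\deg_Ga$ on pendant edges, $q_j=1$ on marked edges, and $q_j=0$ on all others, which we call {\it plain}.

Let $\mu$ be the image of the measure $\prod_{ij\in F}w(y_i,y_j)\prod_j dy_j$ under $y\mapsto(\Gamma(y_j))_j$, and define $\tilde\mu$ likewise. By eq.~(\ref{hs}), the extracted coefficient is a fixed nonzero multiple of $\int\prod_j\varphi_j^{(q_j)}d\mu$. It is the same for both profiles. Since $\gamma^0$ and the $\varphi_j$ were arbitrary, we conclude that, in the sense of distributions,
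\begin{equation}
\Big(\prod_j\partial_{\gamma_j}^{\,q_j}\Big)(\mu-\tilde\mu)=0\qquad\text{on }\mathcal O .
\label{pde}
\end{equation}

\subsection{Removal of the derivatives}

So far smoothness has not been used. We need it now to cross the hyperplanes excluded from $\mathcal O$.

Since $\nabla\Gamma\ne0$ almost everywhere, the distribution of $\Gamma$ is absolutely continuous. By eq.~(\ref{two}), $\tilde\Gamma$ has the same distribution. Call a real number {\it regular} if it is not a critical value of $\Gamma$ or $\tilde\Gamma$ on any face of the respective cube. Here the cube itself counts as a face, and values at corners count as critical. By Sard's theorem, the regular values form an open set of full measure.

Appendix B proves the following. For smooth $\psi$, the image of $\psi\,dy$ under $\Gamma$ has a smooth density near each regular value. This density is $\int\psi\,d\sigma_\gamma$, where $\sigma_\gamma$ is a finite measure depending weakly continuously on $\gamma$. The same holds for $\tilde\Gamma$. We use the following consequence.

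\medskip\noindent
(P) {\it Let $\lambda$ be the difference of the images of two smooth densities under $\Gamma$ and $\tilde\Gamma$. Let $Z$ be a finite set of regular values, and let $U$ be a compact interval or empty. If $\lambda^{(q)}=0$ outside $Z\cup U$, then $\lambda=0$ outside $U$.}
\medskip

Indeed, $\lambda$ is smooth near $Z$, so $\lambda^{(q)}=0$ outside $U$. On each component of the complement of $U$, $\lambda$ is then a polynomial. These components are unbounded and $\lambda$ has compact support, so the polynomials vanish.

Fix distinct regular values for the plain variables, and let $Z$ be their set. Replacing $dy_j$ by $\sigma_{\gamma_j}$ at the plain sites defines slices $\nu,\tilde\nu$ of $\mu,\tilde\mu$. Equation (\ref{pde}) has no derivatives in the plain variables, and the slices depend continuously on them. So eq.~(\ref{pde}) holds for $\nu-\tilde\nu$.

Group the remaining variables into blocks. Each marked edge forms a pair $(s,t)$ with the one pendant edge adjacent to it. Every other pendant edge forms a block alone. Edges in different blocks are not adjacent. The equation therefore holds on the product of the sets $\{\gamma_j\notin Z\}$ for the single blocks and $\{s,t\notin Z,\ s\ne t\}$ for the pairs.

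Consequently, $\nu-\tilde\nu$ annihilates every product over the blocks of functions $\partial^q\chi$, with $\chi$ smooth and compactly supported in the allowed set. We claim that these factors can be replaced by $1$, one block at a time. Fix the factors of all other blocks and integrate out their variables. This leaves a signed measure $\lambda$ in the variables of one block. It is a difference of images of smooth densities, because $w$ and $\tilde w$ are smooth. It suffices to show that $\lambda=0$.

For a single block, this is (P) with $U$ empty. For a pair, we have $\partial_s\partial_t^2\lambda=0$ on the allowed set. Let $\chi(t)$ be supported in a short interval $U$ disjoint from $Z$. By (P), the measure $\int\chi''(t)\lambda(ds,dt)$ vanishes outside $U$. Hence
\[
\partial_t^2\lambda=0\qquad\text{on }\{t\notin Z,\ s\ne t\}.
\]
Now let $\chi(s)$ be supported in any short interval $U$. By (P) again, $\int\chi(s)\lambda(ds,dt)$ vanishes outside $U$. So $\lambda$ is supported on the diagonal. Being absolutely continuous, it is zero.

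Thus $\nu$ and $\tilde\nu$ have the same total mass. Integrating over the plain values gives $t(F,w)=t(F,\tilde w)$.

\medskip\noindent{\it Proof of Theorem \ref{T2}.} Let $w^{[n]}$ be the kernel of the $n$th power of the operator $w$. We have shown that
\begin{equation}
\int\prod_{\alpha=ab\in K}w^{[2k_\alpha+1]}(y_a,y_b)\prod_a dy_a
\label{sub}
\end{equation}
is the same for $w$ and $\tilde w$, for all $k_\alpha\ge k_0$. We remove the subdivisions by the spectral theorem, a familiar device in the theory of graph limits \cite{bcl}. The polynomials
\[
P_n(x)=x\big[1-(1-(x/M)^{2k_0})^n\big]
\]
are combinations of powers $x^{2k+1}$ with $k\ge k_0$. On $[-M,M]$ they satisfy $|P_n(x)|\le|x|$ and $P_n(x)\to x$. Hence the kernel of $P_n(w)$ tends to $w$ in $L^2$, and likewise for $\tilde w$.

The expression (\ref{sub}) is linear in the kernel on each edge, and is $L^2$ continuous in it while the other kernels are fixed and bounded. Passing to the limit one edge at a time gives $t(K,w)=t(K,\tilde w)$. As $K$ was arbitrary, the profiles are equivalent by \cite{bcl}. The converse follows from Theorem \ref{T1}. \epf

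\subsection{Consequences for the single parametric formulation}

For the ensembles (\ref{H}), the parameter $Y-Y_0$ of \cite{ms} is asymptotically proportional to the mean off-diagonal variance. With the choice of local spacing made there for the Rosenzweig-Porter case, $\Lambda_e$ tends to a fixed multiple of $\iint w$. Parts (i) and (iii) below show that no other choice of spacing can make the formulation exact.

\begin{corollary}
(i) A non-constant profile does not have the correlations of a Brownian ensemble, whatever its coupling.

(ii) Let $\varphi(x)=(1+x^2/b^2)^{-1}$ or $\varphi(x)=e^{-x^2/b^2}$, with $b>0$. The ensembles
\[
h_{kl}=\varphi\Big(\frac{k-l}{N}\Big),\qquad \tilde h_{kl}=\varphi\Big(\frac{k+l-N-1}{N}\Big)
\]
have the same limiting distributions of variances and of widths. Their limiting correlations differ at every $E>0$.

(iii) There is no map $Y$ from smooth profiles on $[0,1]$ to some $\mathbb R^k$, continuous in the $C^\infty$ topology, such that all $\mathcal R_n[w]$ depend only on $Y(w)$.
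\end{corollary}

\pf (i) By Lemma \ref{L3}, the correlations determine $\iint w$ and $\iint w^2$.

(ii) The profiles are $w=\frac12\rho^2\varphi(y-y')$ and $\tilde w=wP$, where $P$ is the reflection $y\mapsto1-y$. This gives the statement about the distributions. The derivative of $\Gamma$ is proportional to $\varphi(y)-\varphi(1-y)$ and vanishes only at $y=1/2$, so Theorem \ref{T2} applies. The operator $w$ commutes with $P$, and it is strictly positive because $\hat\varphi>0$. For the triangle $K_3$ we get
\[
t(K_3,w)-t(K_3,\tilde w)=\Tr\big[w^{[3]}(1-P)\big]>0 .
\]
So the profiles are not equivalent.

(iii) Take $w=\vartheta(y)\vartheta(y')$ with $\vartheta=1+\sum_{j=1}^{k+1}c_jy^j$ and all $c_j>0$. Then $\Gamma=\vartheta\int\vartheta$ is increasing, so its distribution determines the $c_j$. Different $c$ thus give different correlations. The map $Y$ would yield a continuous injection of an open subset of $\mathbb R^{k+1}$ into $\mathbb R^k$, contradicting invariance of domain. \epf

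\section{Conclusion}

For the ensembles (\ref{H}), the local correlations at a single nonzero energy retain the whole symmetrized variance profile, under the hypotheses of Theorem \ref{T2} or Theorem \ref{T3}. They record the positions of the variances as well as their values. This is compatible with the diffusion equation of \cite{ms}, which describes the evolution in $Y$ while the other combinations of the parameters are held fixed. Our results show that those other combinations remain visible after unfolding and after the limit $N\to\infty$. The theorems concern exact equality of all correlations. They do not exclude an approximate collapse of one fluctuation measure, and they do not apply to the short-range ensembles also simulated in \cite{ms}.

Several questions remain. We have not proved uniqueness for a general profile whose width is constant on a set of positive measure, such as a translation invariant profile on a torus. For these, Lemma \ref{L3} still determines the distribution of the values of $w$. We also do not know whether the smoothness of $w$ and $\tilde w$ in Theorem \ref{T2} can be dropped. Finally, Theorem \ref{T1} shows that the antisymmetric part of $h_{kl}$ is invisible at nonzero energy. It would be interesting to know whether the statistics at the band centre determines it.

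\appendix

\section{Convergence of the expansion}

We prove Lemma \ref{L1}. Multiplying the rows of $C$ by phases conjugates $H$ by a diagonal unitary matrix and preserves the law of the off-diagonal entries. It changes neither the spectrum nor the value of any diagram below. We may thus take $C_{kk}=d_k$ to be real, and we may choose either $d_k\ge0$ with density $p$, or $d_k$ symmetric with density $p_s(x)=p(|x|)/2$. For both values of $\beta$, the characteristic function $\hat p_s$ is integrable, since $p_s''$ is a finite measure.

Let ${\bf e}_k$ be the coordinate vectors of $\mathbb C^N$. In the basis $({\bf e}_k,\sigma{\bf e}_k)/\sqrt2$, with $\sigma=\pm$, we have $\mathcal H=X+B$, where $X$ is diagonal and
\[
X_{k\sigma}=N\rho(\sigma d_k-E),\qquad B_{k\sigma,l\sigma'}=\frac{N\rho}{2}(\sigma'C_{kl}+\sigma\bar C_{lk})\quad(k\ne l).
\]
The entries of $B$ with $k=l$ vanish, and $\langle|B_{k\sigma,l\sigma'}|^2\rangle=w_{kl}$.

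The Dyson series writes $\Tr f(X+B)$ as a sum over closed walks. Each step carries an entry of $B$. If $x_0,\dots,x_\ell$ are the entries of $X$ along the walk, there is also a factor
\begin{equation}
f[x_0,\dots,x_\ell]=\sum_\pm(\pm i)^\ell\int_{\pm s_j>0}\hat f(s_0+\dots+s_\ell)\,e^{i\sum_js_jx_j}\,ds .
\label{dy}
\end{equation}
For bounded, compactly supported $\hat f_a$, the product of $m$ such series can be averaged term by term, since $\|B\|$ has all exponential moments. Wick's rule then gives
\[
\Big\langle\prod_a\Tr f_a(\mathcal H)\Big\rangle=\sum_{\mathcal D}\mathcal V^N_{\mathcal D}(f).
\]
The sum is over all diagrams, connected or not. Each $\mathcal V^N_{\mathcal D}$ includes the sums over distinct indices for the sites and over the signs $\sigma$ of the visits.

\medskip\noindent{\it Uniform bound.} Use symmetric $d_k$, and suppose that $|\prod_a\hat f_a(t_a)|\le\omega(\sum_a|t_a|)$ for a non-increasing function $\omega$. There is one time variable $s_j$ for each of the $2e+m$ visits. Averaging over the $d_k$ gives a factor of modulus $|\hat p_s(N\rho\sum_j\sigma_js_j)|$ at each site, the sum being over its visits. Integrating over one visit per site gives a factor $O(1/N)$ for each, which compensates the sum over its index. Hence
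\begin{equation}
|\mathcal V^N_{\mathcal D}(f)|\le c^{\,e+m}\int_{\mathbb R^{2e+m-v}}\omega\Big(\sum_j|s_j|\Big)\,ds ,
\label{bd}
\end{equation}
with $c$ independent of $N$ and $\mathcal D$. Taking $\omega(s)=e^{-s}$ shows that each $\mathcal V_{\mathcal D}^N$ is bounded on $\mathcal B$, uniformly in $N$. If all $\hat f_a$ are supported in $[-T,T]$, the integral is at most
\[
\prod_a\|\hat f_a\|_\infty\,\frac{(2mT)^{2e+m-v}}{(2e+m-v)!}.
\]

To count diagrams, let $Q$ be a real symmetric $v\times v$ matrix with zero diagonal and standard Gaussian entries above it. By Wick's rule, the number of diagrams with $v$ sites and given lengths is at most
\[
\frac1{v!}\Big\langle\prod_a\Tr Q^{\ell_a}\Big\rangle\le\frac{v^m}{v!}\langle\|Q\|^{2e}\rangle\le\frac{v^m}{v!}\,[c'(v+e)]^e .
\]
There are at most $2^{2e+m}$ choices of lengths, and $v\le2e+m$. Summing over $v$ by the binomial theorem, the diagrams with $e$ edges contribute at most
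\[
c_{m,T}^{\,e+1}\,\frac{(e+1)^e}{(2e)!}\prod_a\|\hat f_a\|_\infty .
\]
This is summable in $e$, uniformly in $N$. It remains to find the limit of each diagram.

\medskip\noindent{\it Limit of one diagram.} By eq.~(\ref{bd}), it suffices to take $f_a=(x-z_a)^{-1}$ with distinct $z_a$. Then eq.~(\ref{dy}) equals $(-1)^\ell\prod_j(x_j-z_a)^{-1}$. The signs cancel, as the total number of steps is even. Now use $d_k\ge0$. After including the factor $N$ from its index, a site with $r$ visits contributes
\[
N\Big\langle\prod_{j=1}^r\frac1{N\rho(\sigma_jd-E)-z_{a_j}}\Big\rangle .
\]

If $r\ge2$ and some $\sigma_j=-$, this is $O(N^{-1}\log N)$. If $r\ge2$ and all $\sigma_j=+$, it tends to $\int_{\mathbb R}dx\prod_j(x-z_{a_j})^{-1}$. The residues sum to zero, so this integral equals $S_i(z,u)$ for $u_a=\theta+i\pi\,{\rm sgn}\,{\rm Im}\,z_a$ and any $\theta$.

If $r=1$, each sign gives a finite limit. Their sum is $u_a$, with
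\[
\theta=\rho^{-1}\,{\rm P.V.}\int_0^\infty p(x)\Big[\frac1{x-E}-\frac1{x+E}\Big]dx .
\]
Such a site is either isolated or a leaf. The neighbour of a leaf has at least two visits, so in the limit all its signs are $+$. The edge to the leaf then has weight $w_{kl}$ for either sign at the leaf. All other edges join $+$ states and also have weight $w_{kl}$.

The normalized sum over distinct indices tends to $t(F)$. The limit of the diagram is therefore $t(F)\prod_iS_i(z,u)$. It factorizes over the components of $F$, so the cumulants are given by the connected diagrams.

\medskip\noindent{\it Correlations.} The bounds above are unchanged when each $f_a$ is translated. Choose $f_a\ge0$ with $f_a\ge1$ on $[0,1]$ and $\hat f_a\in C_c^\infty$. This shows that the $m$th moment measure of the eigenvalue process has uniformly bounded mass on all unit cubes. Every vague limit point is thus tempered, and its integrals against products with $\hat f_a\in C_c^\infty$ are the limits just computed. These integrals determine its Fourier transform, so the limit point is unique. Moment measures and correlation measures determine each other by the usual finite sums over coinciding indices. This proves Lemma \ref{L1}.

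\section{Densities at regular values of the width}

Let $\gamma_0$ be regular. A point $y$ with $\Gamma(y)=\gamma_0$ lies in the relative interior of a face of positive dimension, and $\partial_n\Gamma(y)\ne0$ for some coordinate $n$ along that face. Near $y$, the vector field $(\partial_n\Gamma)^{-1}\partial_n$ is tangent to every facet of the cube that it meets. A partition of unity gives a smooth field $\xi$, tangent to all facets, with $\xi\Gamma=1$ on $\Gamma^{-1}(U)$ for some open interval $U\ni\gamma_0$.

For $\varphi\in C_c^\infty(U)$ and smooth $\psi$, integration by parts has no boundary term and gives
\[
\int\varphi'(\Gamma)\,\psi\,dy=-\int\varphi(\Gamma)\,{\rm div}(\psi\xi)\,dy .
\]
By iteration, every derivative of the image of $\psi\,dy$ is a finite measure on $U$. The image therefore has a smooth density there. Its value at $\gamma\in U$ is a positive linear functional of $\psi$, and so equals $\int\psi\,d\sigma_\gamma$ for a finite measure $\sigma_\gamma$. This integral is continuous in $\gamma$ for every smooth $\psi$, including $\psi=1$. Hence $\sigma_\gamma$ is weakly continuous.

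\end{document}
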